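# MINIMUM COST BACKUPS WITH PRIVATE DESTINATIONS IN UNDIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an integer network design counterpart of the minimum-cost multiflow problem. Capacity is bought on the edges of an undirected network, within given bounds. Each terminal, taken alone, must be able to send a prescribed amount of flow to the other terminals and to an arbitrary set of private destinations. Vertices have no capacities.

We prove that a cheapest integer solution can be found deterministically in strongly polynomial time. Without private destinations this is the edge-capacitated generalized terminal backup problem, for which the best published result is a 4/3-approximation. The proof rests on a sensitivity theorem: for generic costs, one more unit of demand creates or destroys at most one "centre" of the optimal network.

## 1. Introduction

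All graphs are finite and undirected. For a vertex set X, δX is the set of edges with exactly one end in X. For a function g we write g(S) for Σ(g(e) | e ∈ S). Edge sets are identified with their incidence vectors.

We consider a network (G,T,c,a), where T ⊆ VG is the set of *terminals*, and each edge e has a nonnegative integer *capacity* c(e) and *cost* a(e). Each terminal s has a nonnegative integer *demand* r(s) and a set Z_s ⊆ VG−T of *private destinations*. The sets Z_s may overlap. Put D_s := (T−s) ∪ Z_s. Let P(c,r) be the polytope of vectors x on EG with 0 ≤ x ≤ c and

(1) x(δX) ≥ r(s) whenever s ∈ X ⊆ VG−D_s, s ∈ T.

An integer point of P(c,r) is called a *backup*. Our problem is

(2) *find a backup x whose cost Σ a(e)x(e) is minimum.*

Suppose first that all Z_s are empty. By the theorem of Cherkasskij [Ch] and Lovász [Lo1], (1) says that x carries a multiflow sending at least r(s) from each s. So for the largest possible demands, the linear relaxation of (2) is the minimum-cost maximum-multiflow problem. Karzanov [Ka1] showed that this problem has half-integral optimal solutions, computable in strongly polynomial time. Integer multiflows of minimum cost are treated in [Ka2, HP, Ya]. Problem (2) is different, since it asks for integer capacities rather than integer flows. A star with three terminal leaves and unit data is a backup, but no integer multiflow in it meets the demands.

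Still for empty Z_s, Anshelevich and Karagiozova [AK] solved (2) for unit demands (see also [SZ]). Bernáth, Kobayashi and Matsuoka [BKM] solved it for unbounded capacities and left the capacitated case open. Fukunaga [Fu] proved that the relaxation is half-integral and obtained a 4/3-approximation, which Hirai [Hi] made combinatorial. Whether the problem is NP-hard or polynomial is asked in [Fu, HI]. We solve it together with arbitrary private destinations.

**Theorem 1.** *Problem (2) can be solved by a deterministic strongly polynomial algorithm.*

Private destinations make the model considerably wider. Attach a pendant vertex to any vertex v and put it in Z_s. Then s may hand over a bounded amount of flow at v, for a fee that depends on both s and v. Taking v = s gives penalties for unmet demand. Also, when |T| = 3 every cut separating terminals isolates one of them. So Theorem 1 solves edge-connectivity survivable network design with three terminals.

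Our approach is as follows. A minimal backup consists of paths joining terminals, paths ending at private destinations, and triples of paths from three different terminals to a common vertex (Section 2). The ends of the last two kinds are the *centres*. They cause the difficulty, because a centre cares which terminals reach it. In Section 4 we show that each centre of an optimal solution can be replaced, without changing the optimum, by a suitably priced exit open to all terminals. The tools are Pfaffian identities (Section 3). This gives the sensitivity theorem, which reduces each step of the algorithm to problems with one centre. We solve those by the weighted linear matroid parity algorithm of Iwata and Kobayashi [IK] (Section 5). Large capacities are removed in Section 6.

Several ideas are borrowed. Changing few parities at a time is familiar from general factors [DP, Ko, SZ]. Pfaffians and determinants of walk sums go back to [St, Fo]. Our matroid extends the representation of Mader's problem due to Lovász and Schrijver [Lo2, Sc], whose weighted form is due to Yamaguchi [Ya]. The weights that we put on it imitate Doob's transform.

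Finally, the pairs sv with v ∈ D_s form a commodity graph H, which can be any split graph. As recalled in [Ka1], minimum-cost maximum multiflows have unbounded fractionality unless H is complete multipartite. Problem (2) thus remains tractable well beyond that class. We use essentially that all demands lie in the clique T. We do not settle the version with vertex capacities posed in [Fu, HI].

## 2. Tokens, exits and prices

In Sections 2–5 we work in a multigraph (V,E) with unit capacities and positive rational costs a. Some *tokens* are placed at vertices, and each token has a *colour*. Some vertices are *depots*. A depot has a colour, carries no token, and has degree at most one. Let n(X) be the number of tokens in X, and n_d(X) the number of those of colour d.

Let A ⊆ V be a set of *exits*, and let A_d be A together with the depots of colour d. A set x ⊆ E is *A-feasible* if

(3) λ_d(X) := |x ∩ δX| + |A_d ∩ X| + n(X) − 2n_d(X) ≥ 0 for all d and X ⊆ V.

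By Menger's theorem, this says that for each d the d-tokens can be linked by edge-disjoint paths in x to distinct targets. A target is a token of another colour or a vertex of A_d. Paths may have no edges and may repeat vertices.

Let O(x) be the set of vertices at which the degree in x plus the number of tokens is odd.

**(2.1)** *Let x be a minimal A-feasible set.*

(i) *x splits into paths, each token being an end of exactly one. Each path joins two tokens of different colours, or leads from a token to a vertex of O(x). Each u ∈ O(x) receives either one path, from a token of a colour d with u ∈ A_d, or three paths, from tokens of different colours. The first alternative can be arranged at all u ∈ A ∩ O(x). In particular, x is (A ∩ O(x))-feasible.*

(ii) *If x is (A−u)-feasible for each u ∈ A′, then x is (A−A′)-feasible.*

(iii) *x is a minimal (A ∪ O(x))-feasible set.*

*Proof.* Call X *d-tight* if λ_d(X) = 0. Since λ_d is submodular, there is a largest d-tight set. For d ≠ d′, counting gives

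(4) λ_d(X) + λ_{d′}(Y) ≥ λ_d(X−Y) + λ_{d′}(Y−X) + |A_d ∩ X ∩ Y|.

So the largest tight sets can be trimmed to disjoint d-tight sets X_d with the same union. By minimality, each edge of x leaves a tight set, and so has an end in this union.

Take the Menger paths of the d-tokens in X_d, and stop each one when it leaves X_d. By tightness, they use every edge of x ∩ δX_d and every target in X_d. If an edge joins X_d to X_{d′}, merge the two paths using it.

Consider a vertex v outside all X_d. Let k_d be the number of d-paths reaching v, a token at v counting as a trivial path, and let k = Σk_d. Since λ_d(X_d+v) ≥ 1, we have 2k_d ≤ k. If k is even, the paths can be paired so that paired paths differ in colour. If k is odd, we first set aside one path from each of the three most frequent colours. Then no colour has more than half of the rest, and we pair the rest. The union of all these paths is A-feasible, so it equals x. If a triple ends at an exit, we may join two of its paths. This proves (i).

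Before this last step, exits are used only inside the sets X_d. If u ∈ A ∩ X_d and x is (A−u)-feasible, then u is a depot of colour d. This gives (ii).

A vertex of O(x)−A that lies in a tight set is a depot of some colour d in X_d. By (4), it lies in no tight set of another colour. So all tight sets stay tight for A ∪ O(x), which gives (iii). •

Fix a rational ε > 0. We always assume that a(e) > |V|ε for all e. Put

h(A) := min{ a(x) + ε|O(x)−A| : x is A-feasible }.

Every x attaining h(A) is a minimal A-feasible set.

For U ⊆ O ⊆ V, a *solution of type* (O,U) is an (O−U)-feasible set x with O(x) = O. It *uses* the exits O−U, and the vertices of U are its *centres*. Given *prices* π: V → **Q**₊ ∪ {∞}, its *cost* is

a(x) + π(O−U) + ε|U|.

Let F(π) be the least cost of a solution, assumed finite. A type is *optimal* if some solution of that type costs F(π). By (2.1)(i),

(5) g(S) := h(S) + π(S) ≥ F(π) for all S ⊆ V.

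A centre of an optimal solution has price at least ε, since it could be declared an exit.

## 3. Pfaffians

Regard the colours as distinct elements of a field of characteristic 2. Let γ_i be the colour of token i.

The *slots* at a vertex v are the ends of edges at v, the tokens at v, and v itself. Take a variable ξ_e for each edge. Take a variable t(p,q) = t(q,p) for any two slots p,q at one vertex, possibly equal. A walk between two tokens or vertices gets the product of the variables ξ of its edges and the variables t of all its transitions, including those at its two ends. A walk without edges gets t(p,q).

Let W(p,q) be the sum over all walks from p to q. It is a power series, symmetric in p and q. Give ξ_e the weight a(e), and let ν denote the least weight of a monomial in a series, with ν(0) = ∞.

Each vertex u has three *ports* u⁰, u¹, u², which carry the functions 1, γ, γ² of a colour γ. If u is a depot, u² instead carries the indicator function of its colour. Define an alternating matrix on the tokens and ports as follows:

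- the entry of tokens i,j is (γ_i+γ_j)W(i,j);
- the entry of a token i and a port at u with function φ is φ(γ_i)W(i,u);
- the entry of u⁰ and v¹ is W(u,v) for u ≠ v, and all other entries between ports are zero.

Let Pf(I) be the Pfaffian of the principal submatrix on I. We use the following identity (see [We]). For sets I,J of even size and p ∈ IΔJ,

(6) Pf(I)Pf(J) = Σ( Pf(IΔ{p,q}) Pf(JΔ{p,q}) | q ∈ (IΔJ)−p ).

**(3.1)** *Let I consist of all tokens and some ports, and let x be the set of edges occurring in a monomial of Pf(I). Let d be a colour, and let S be the set of vertices having a port in I whose function is nonzero at d. Let R be a set of vertices u such that u⁰,u¹ ∈ I and v² ∉ I for all v ≠ u. Then, for every X,*

|x ∩ δX| + |(S−R) ∩ X| + n(X) − 2n_d(X) ≥ 0.

*Proof.* Put ξ_e := 0 for e ∉ x. The submatrix on I stays nonsingular. Take the rows of the d-tokens in X, and the rows u¹ + d·u⁰ for u ∈ R ∩ X. These rows are independent. The row u¹ + d·u⁰ is zero on the ports at u, and elsewhere has the form of the row of a d-token located at u.

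On the columns outside X, our rows have rank at most |x ∩ δX|, as one sees by splitting each walk where it last leaves X. The columns of the d-tokens are zero. The other tokens in X give n(X) − n_d(X) columns. The columns of the ports at a vertex v ∈ X have rank at most one, and vanish if v ∉ S. Comparing ranks gives the result. •

Let I(S) consist of all tokens and the ports u⁰, u ∈ S. Write [S] := Pf(I(S)) and [S; p,q,…] := Pf(I(S)Δ{p,q,…}). Put u* := u⁰ if u is a depot, and u* := u¹ otherwise. For u ∈ S put ⟨S,u⟩ := [S; u*,u²].

**(3.2)** (i) *A Pfaffian on all tokens and some ports at vertices of S has ν ≥ h(S). If it has no ports v², and contains u⁰ and u¹ for all u ∈ R, then ν ≥ h(S−R).*

(ii) *The edge sets of the monomials of weight h(S) in [S] are exactly the sets x that attain h(S) and have O(x) = S. These monomials are square-free in ξ.*

(iii) *ν⟨S,u⟩ ≥ h(S−u) − ε. The edge sets of the monomials of this weight are exactly the sets x that attain h(S−u) and have O(x) = S. These monomials are square-free in ξ.*

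(iv) *ν[S; u\*] ≥ ν[S−u] for u ∈ S.*

(v) *If u,v ∈ S are distinct and u is not a depot, then ν([S; u¹,v²] + W(u,v)[S; u⁰,u²]) ≥ h(S−u).*

*Proof.* Suppose that the edge set x of a monomial is A-feasible. If some ξ_e is repeated, the weight exceeds a(x) + |V|ε ≥ h(A). Otherwise the weight is a(x), and O(x) consists of the vertices with an odd number of ports. With (3.1), this gives (i), the bound in (iii), and one direction of (ii) and (iii).

For the other direction, split x as in (2.1)(i). The variables t in the resulting monomial determine the paths. So its coefficient is a product of factors γ_i+γ_j ≠ 0. If there is a triple at u, there is one more factor, the nonzero Vandermonde determinant of its three colours.

Part (iv) is trivial for a depot. Otherwise replace t(p,q) by t(p,q) + t(p,u)t(u,q) for all slots p,q ≠ u at u. This cannot lower ν. It adds μW(p,u)W(u,q) to W(p,q), where μ = (1+W(u,u))⁻¹ and W(u,u) counts only walks having an edge. So the matrix of [S−u] receives a rank two update, and its Pfaffian becomes [S−u] + μ[S; u¹]. Since ν(μ) = 0, (iv) follows.

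For (v), fix a colour d. Change the entry of u¹ and v² to d²W(u,v). Then [S; u¹,v²] becomes [S; u¹,v²] + d²W(u,v)[S]. The row u¹ + d·u⁰ now has the required form in column v² too, so the proof of (3.1) applies with R = {u}. Next, [S; u⁰,u²] + d²[S] is a Pfaffian whose only port at u has the function γ²+d², which vanishes at d. The series in (v) is the first of these Pfaffians plus W(u,v) times the second. So all its monomials satisfy (3) for A = S−u and colour d. This holds for each d, and a square-free monomial has O(x) ⊆ S−u. •

Given prices, put m(S) := ν[S] + π(S) and ℓ(S,u) := ν⟨S,u⟩ + π(S−u) + ε. Then m(S) ≥ g(S) and ℓ(S,u) ≥ g(S−u). The type (S,∅) is optimal if and only if m(S) = F(π). The type (S,{u}) is optimal if and only if ℓ(S,u) = F(π).

**(3.3)** *Let u ∈ O ∩ O′, and let π be finite on O ∪ O′. If the numbers ℓ(O,u) + m(O′) and m(O) + ℓ(O′,u) differ, then the smaller one is at least*

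ε + min{ m((O−u)Δq) + g(O′Δq) : q ∈ OΔO′ }.

*Proof.* By (6) with p = u²,

⟨O,u⟩[O′] + [O]⟨O′,u⟩ = Σ( [OΔq; u*][O′Δq; u²] | q ∈ OΔO′ ).

Apply (3.2)(i),(iv), and add π(O) + π(O′) − π(u) + ε to the values of ν. •

Together with (5), this gives:

**(3.4)** *If (O,∅), (O,{u}) and (O′,∅) are optimal and u ∈ O′, then (O′,{u}) is optimal.* •

Call an edge *optional* for an optimal type if it belongs to some but not all optimal solutions of that type.

**(3.5)** *Let (O,∅), (O,{u}) and (O,{v}) be optimal, u ≠ v. An edge e that is optional for (O,∅) is optional for (O,{u}) or for (O,{v}).*

*Proof.* Suppose not. Scale the data so that a is integral, and replace each ξ_f by ξ_f ω^{a(f)}. Then ν is the order in ω. By (3.2)(ii), the leading coefficient of [O] is α + βξ_e, with α,β ≠ 0 not depending on ξ_e. Work over the field of rational functions in the other variables. By Hensel's lemma, [O] vanishes when ξ_e is replaced by a certain power series in ω with nonzero constant term. Make this substitution. It lowers no order. By (3.2)(iii) and our supposition, it keeps the orders of ⟨O,u⟩ and ⟨O,v⟩.

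Write (pq) for [O; p,q] after the substitution, and ‖pq‖ for its order minus h(O). Since [O] = 0, (6) gives

(7) (pq)(p′q′) = (pp′)(qq′) + (pq′)(qp′).

We have ‖u*u²‖ = π(u) − ε. By (3.2)(i) and (5),

‖uⁱvʲ‖ ≥ π(u) + π(v) for i,j ∈ {0,1}, ‖u⁰v²‖ ≥ π(u), ‖u²v²‖ ≥ 0.

If ‖u⁰u²‖ ≥ π(u), then u is not a depot, and (3.2)(v) gives ‖u¹v²‖ ≥ π(u). The same statements hold with u and v interchanged.

Apply (7) to (u⁰u²)(v⁰v²). We get ‖u⁰u²‖ + ‖v⁰v²‖ ≥ π(u) + π(v), so we may assume ‖v⁰v²‖ ≥ π(v). Then v is not a depot, and ‖v¹u²‖ ≥ π(v).

Next apply (7) to (u⁰u²)(v¹v²). We get ‖u⁰u²‖ > π(u). So u is not a depot, and ‖u¹v²‖ ≥ π(u).

Finally, (7) for (u¹u²)(v¹v²) gives π(u) + π(v) − 2ε ≥ π(u) + π(v), a contradiction. •

## 4. Replacing centres by exits

Let (O,U) be optimal for π. We say that prices π′ *resolve* this type if

- π′ ≤ π, and π′ = π outside U;
- F(π′) = F(π);
- the types (O,∅) and (O,{u}), u ∈ U, are optimal for π′.

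Let M and L_u be the least values of a(x) over solutions of types (O,∅) and (O,{u}), respectively. Then necessarily

(8) π′(u) = L_u − M + ε for u ∈ U.

So π′ is unique, and the property of having a resolution is preserved under limits of costs.

**Theorem 2.** *Every optimal type can be resolved.*

The rest of this section proves the theorem. We use induction on |E| and, for a fixed graph, on the number of vertices of positive price. Put F := F(π). The first statement uses only the induction on |E|, so it is available for all prices.

**(4.1)** *If (O,∅) and all (O,{u}), u ∈ U, are optimal, then (O,U) is optimal.*

*Proof.* Call the types in the hypothesis *given*. If each given type has an optimal solution avoiding an edge e, we delete e and apply induction.

Suppose that e is optional for (O,∅) and cannot be deleted in this way. By (3.5), each given type has an optimal solution containing e. Lower a(e) slightly. The given types stay optimal, and the conclusion for the new costs implies it for the old ones. The number of optimal solutions of type (O,∅) decreases. So we may assume that there is just one, B. Let B_u be an optimal solution of type (O,{u}).

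Suppose that e ∈ B − B_u. Raise a(e) and lower π(u) by the largest θ ≥ 0 that keeps the optimum F. The solutions that become cheaper are those using the exit u and avoiding e. The set B_u, with u declared an exit, is one of them. So θ ≤ π(u) − ε, and one of these solutions is now optimal.

Resolve (O,{u}) in the graph without e. The price of u cannot fall, since an optimal solution uses u. Hence (O,∅) has an optimal solution avoiding e. As B is still optimal, e is optional for (O,∅). Since B was unique, θ > 0. Therefore each B_v with v ≠ u contains e and is still optimal, while no optimal solution of type (O,{u}) contains e. By (3.5), each given type has an optimal solution avoiding e. Induction gives an optimal solution of type (O,U) avoiding e. Its original cost is also F.

It remains to treat the case B ⊆ B_u for all u. An edge of B_u − B would leave a set X that is tight for B_u and the exits O−u. All degrees in B_u − B are even, so two of its edges would leave X. Then B would violate (3), even with the additional exit u. Hence B_u = B and π(u) = ε for all u ∈ U. Now apply (2.1)(ii). •

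**(4.2)** *An optimal type that uses an exit of positive price can be resolved.*

*Proof.* Write π^w for π with the price of w set to zero. An optimal solution using w is also optimal for π^w.

A *trial* consists of a vertex w with π(w) > 0, a type (O,U) optimal for π^w, and the prices π′ resolving it. These prices exist by induction. The *value* of the trial is the optimum for π′ after w has been given back its price π(w). There are finitely many trials, and it suffices to show that each has value at least F.

Suppose not, and take a trial of least value F* < F. Since F(π^w) ≤ F* < F, the type (O,U) uses w. Let σ be π′ with σ(w) := F* − F(π^w). Then σ ≤ π and F(σ) = F*. The types (O,∅) and (O,{u}), u ∈ U, are optimal for σ, and so is some type not using w. Choose such a type (O′,U′) with N := U ∩ (O′−U′) minimal. Since F* < F, there is a vertex v ∈ N.

By induction, resolve (O′,U′) for σ^v, and then give v back its price σ(v). Call the result ρ. Every solution using v has ρ-cost at least F*. Applied to the type (O,∅), this shows that ρ differs from σ only on U′−O.

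If N contained another vertex v′, then (3.4) and (4.1) for ρ^v would make (O′,U′+v′) optimal, contrary to the choice of N. So N = {v}.

Let τ equal ρ on U′+v and π elsewhere. Then τ = ρ on O′. We have ρ^v ≤ τ^v ≤ π^v, and the type (O′,U′) has the same cost for all three. So it is optimal for π^v, and τ^v resolves it. This is a trial, and its value is at least F*. Hence F(τ) = F*, and (O′,∅) and all (O′,{z}), z ∈ U′, are optimal for τ.

We show that (O′,{v}) is optimal for τ too. Take g, m and ℓ with respect to ρ. By the above, g(S) ≥ F* in each of the following cases:

(9) v ∈ S; S ⊆ O′; S ∩ (U′−O) = ∅.

Consequently m(O), ℓ(O,v), m(O′) and ℓ(O′,z), z ∈ U′, all equal F*. We claim that

(10) m((O−v)Δq) ≥ F* for all q ∈ OΔO′.

By (9), only q ∈ U′−O is in doubt. Choose z ∈ U′−O minimizing m(S), where S := O−v+z, and suppose that m(S) < F*. Then

m(S) + ℓ(O′,z) < 2F* ≤ ℓ(S,z) + m(O′).

So (3.3), applied to S, O′ and z, gives some q ∈ SΔO′ with

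m(S) + F* ≥ ε + m((O−v)Δq) + g(O′Δq).

Here m((O−v)Δq) ≥ m(S), by (9) and the choice of z. Also g(O′Δq) ≥ F*, since O′Δq contains v or equals O′−v. This contradiction proves (10).

Now (3.3) for O, O′ and v gives ℓ(O′,v) = F*. So (O′,{v}) is optimal for τ. By (4.1), so is (O′,U′+v). A solution of this type has the same cost for τ and π. Hence F ≤ F*, a contradiction. •

*Proof of Theorem 2.* Let Y be an optimal solution of type (O,U). Lower a slightly on Y and raise it slightly elsewhere. Since we can pass to the limit, we may assume that every optimal solution has the edge set Y.

**Claim.** *Let a′ ≥ a. Let ρ have the same zeros as π, with ρ ≥ π outside U. Suppose that the optimum for a′ and ρ is F, and that (O,∅) and all (O,{u}), u ∈ U, are optimal. Then every optimal type (O′,U′) has O′ = O.*

Indeed, put N := U ∩ (O′−U′). If N ≠ ∅, resolve (O′,U′) by (4.2). By (3.4) and (4.1), the type (O′,U′ ∪ N) is then optimal. So whether or not N is empty, we have a solution of cost F with odd set O′ that uses no exit in U ∪ U′. It costs at most F for a and π, so its edge set is Y. The claim follows.

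*Case 1: Y = E.* Let Z be the set of vertices of price zero. The set Y attains h((O−U) ∪ Z). By (2.1)(iii), it is a minimal (O ∪ Z)-feasible set.

Let ρ_θ equal ε on U, π+θ outside O ∪ Z, and π elsewhere. Then Y has ρ_θ-cost F as a solution of type (O,∅) or (O,{u}), u ∈ U. A solution whose exit set A lies in O ∪ Z has the edge set Y. By (2.1), Y is then (A−U)-feasible, so this solution has ρ_θ-cost at least F. Hence F(ρ_θ) = F for large θ.

Take the least θ ≥ 0 with this property. If θ > 0, some optimal solution uses an exit outside O, contrary to the Claim. So ρ₀ resolves (O,U).

*Case 2: some edge e is not in Y.* By induction, (O,U) can be resolved without e, and hence also when e is expensive enough. Let θ ≥ a(e) be the least cost of e for which it can be resolved, say by ρ. Suppose that θ > a(e).

Call u ∈ U *bad* if no optimal solution of type (O,{u}) contains e. There is at most one bad vertex. For if u and v are bad, resolve (O,{u}) without e. The price of u cannot fall, since (O,{v}) uses u. So (O,∅) has an optimal solution avoiding e. We show below that it also has one containing e, and this contradicts (3.5).

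Lower the cost of e to θ−η, for a small η > 0. By the choice of θ, the optimum for ρ becomes F−η. By the Claim, every type that is now optimal has the form (O,U′). Take one with U′ maximal, and put N := U−U′. Since its cost is below F, N contains a vertex at which ρ < π.

Resolve (O,U′) by (4.2). By (4.1) and maximality, no type (O,{u}) with u ∈ N is optimal for the resolving prices. So L_u − M + ε > ρ(u) for u ∈ N, whereas equality held at θ. Thus M has fallen and L_u has not. This means that, at θ, the type (O,∅) has an optimal solution containing e, and every vertex of N is bad.

Hence there is exactly one bad vertex u, and ρ(u) < π(u). Every solution of cost F−η uses u. Raising ρ(u) by η therefore resolves (O,U) at θ−η, a contradiction. •

## 5. Algorithm

Call a *generic* if Σ a(e)z(e) ≠ 0 for every nonzero z ∈ {−2,…,2}^E. Then the cheapest A-feasible set, when one exists, is unique. Denote it by X(A), and let U(A) := O(X(A)) − A be its set of centres.

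**Theorem 3.** *Let a be generic, let an A-feasible set exist, and let p ∉ A. Put C := U(A) ∩ U(A+p). Then U(A) and U(A+p) differ in at most one vertex. Each of U(A∪C) and U(A∪C+p) has at most one element, and*

(11) X(A) = X(A+p) + X(A∪C) − X(A∪C+p).

*Proof.* Take ε so small that X(S) is the only set attaining h(S), for every S. Let π be 0 on A, h(A) − h(A+p) at p, and ∞ elsewhere. Then Y := X(A+p) and Y′ := X(A) are optimal, with types (O,U) and (O′,U′), where U = U(A+p) and U′ = U(A). No other edge set is optimal. Resolve the two types in turn, obtaining prices ρ. We have ρ(p) = π(p), since either Y uses p or π(p) = 0.

Suppose that (O″,∅) is optimal for ρ, with O″ ⊆ O ∪ O′. By (3.4) and (4.1), (O″, O″ ∩ (U∪U′)) is optimal for ρ, and hence for π. So O″ is O or O′. There are three cases.

- If p ∉ O, then Y = Y′ and U = U′.
- If p ∈ O ∩ O′, then p ∈ U′. The argument just given, with O″ = O, yields an optimal solution not using p. Hence O = O′ and U′ = U+p.
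- If p ∈ O−O′, apply (6) to [O][O′] and p⁰. We get an optimal type (OΔ{p,q},∅) with q ∈ (OΔO′)−p. Hence O′ = OΔ{p,q}.

In all cases |UΔU′| ≤ 1.

So (O,U−C) and (O′,U′−C) have at most one centre each and are optimal for ρ. Let B and B′ be optimal solutions of these types. By (5), B = X(A∪C+p) and B′ = X(A∪C). Comparing costs gives

a(Y) − a(B) = ρ(C) − ε|C| = a(Y′) − a(B′).

Genericity now gives (11). •

We use the following result [IK]. *Given a rational matrix whose columns are grouped into weighted pairs, a minimum-weight basis consisting of pairs can be found, if one exists, in deterministic polynomial time.*

**(5.1)** *For generic a there is a polynomial-time procedure that, given A, returns X(A) whenever |U(A)| ≤ 1.*

*Proof.* Form a complete graph Γ. Its nodes are the ends of edges of E, the tokens, one node for each exit, and j *dummy* nodes, where 0 ≤ j ≤ 3. The edge between the two ends of e has length a(e). An edge between two nodes at the same vertex has length zero, and so does an edge between two exit or dummy nodes. All other edges are *long*, of length a(E)+1.

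Token, exit and dummy nodes are *marked*. Give each exit and dummy node a new colour, and now regard the colours as distinct small integers. Choose a *root* node u.

Take a vector space with two basis vectors e_p, e′_p for each node p, and one more basis vector z. An edge pq gives the pair e_p − e_q, e′_p − e′_q. A marked node i gives the vector

e_i + γ_i e′_i + γ_i² z.

If u is the end of an edge at a depot, we also use a *depot variant*. There γ_i² is replaced by the indicator of the depot's colour, and e_u, e′_u are two more marked vectors.

Call an edge set Φ of Γ a *base* if its pairs and the marked vectors together form a basis of the space. Then Φ is a forest. Modulo its pairs, each component has two dimensions, and z gives one more. So one component carries three marked vectors and all others carry two. No component has two marked nodes of the same colour.

In the ordinary variant these conditions are also sufficient, because the determinant is a product of Vandermonde determinants. In the depot variant, the component of u has either no marked node or exactly one, a token of the depot's colour. A forest of the latter kind is a base if all its other components have two marked nodes of different colours.

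The *core* of Φ is the union of the least subtrees connecting the marked nodes in each component, counting u as marked in the depot variant. If the core has no long edge, its edges from E form an A-feasible set. Indeed, each token reaches a target within its own tree.

Let D(p) be the distance in Γ from p to u. Give each edge pq the weight

w(pq) := length(pq) + D(p) + D(q).

Put κ := 2Σ(D(p) | p a node) − Σ(D(i) | i marked). A node p outside the core has an edge of Φ leading toward the core, of weight at least 2D(p). Counting degrees in the core, we obtain

(12) w(Φ) ≥ length(core) + κ + D(u′).

Here u′ is the median of the tree with three marked nodes, and the last term is omitted if there is no such tree.

Now let |U(A)| ≤ 1. By (2.1)(i), X(A) gives disjoint trees in Γ of total length a(X(A)). Group the unused exit nodes and a suitable number of dummies into pairs, with one triple if U(A) = ∅. If the centre is a depot, use the depot variant rooted there. Otherwise take the median of the tree with three marked nodes as the root.

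Join each remaining node to its parent in a shortest path tree rooted at u. This gives a base of weight a(X(A)) + κ. By (12), the core of a minimum-weight base then has length at most a(X(A)), and so yields X(A).

Such a base is found by [IK] after contracting the marked vectors. We try all j, u and variants, and return the cheapest feasible set obtained. •

**The case of small capacities and demands.** Return to (2). Replace each edge e by c(e) parallel edges, and let N := max r(s). Attach to each terminal s exactly N pendant vertices, each with a token of colour s. Let A* contain N − r(s) of them for each s. Attach r(s) depots of colour s to each vertex of Z_s. The new edges cost zero.

Then x is a backup if and only if x together with the new edges is A*-feasible. One direction follows from Menger's theorem. For the other, apply (3) to a set X as in (1), together with all pendant vertices attached to it.

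Add 4⁻ⁱ to the cost of the i-th edge. The costs become positive and generic, and X(A*) gives an optimal backup.

The algorithm starts with A equal to the set of all token vertices, so that X(A) = ∅. It removes the exits outside A* one at a time. Suppose that X(A+p) is known. By Theorem 3, C is U(A+p), or this set with one vertex removed. For each of these choices, call (5.1) twice and form the right side of (11). Keep the cheapest result that is the incidence vector of an A-feasible set. It is X(A).

So (2) is solvable in polynomial time when c and r are polynomially bounded.

## 6. Arbitrary capacities

Assume that P(c,r) is nonempty. The right side of (1), extended by zero, is a skew supermodular set function. Indeed, the sets belonging to one terminal are closed under union and intersection. If X and Y belong to different terminals, then so do X−Y and Y−X. The function is positive only on sets containing exactly one terminal. For such integer functions and integer capacities, Fukunaga [Fu, Corollary 1 in the arXiv version] proved that *all vertices of the polytope are half-integral*.

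Let y(c,r) be the lexicographically least point of minimum cost in P(c,r).

**(6.1)** *For integer data with both polytopes nonempty,*

‖y(c,r) − y(c′,r′)‖_∞ ≤ 2(‖c−c′‖₁ + ‖r−r′‖₁).

*Proof.* Lowering r(s) amounts to raising the capacity of a zero-cost edge from s to a new private destination. We place these edges last in the lexicographic order. So we may assume r = r′. Passing through max(c,c′), it suffices to lower one capacity c(e) continuously.

Once this bound is active, the optimal point moves along edges of the original polytope. So it suffices to show that the direction z of such an edge, with z(e) ≠ 0, satisfies |z(e′)| ≤ 2|z(e)| for all e′.

Let z(e′) ≠ 0, and multiply c and r by a large even integer. The end x of our edge with the smaller e′-coordinate is then integral. Lower c(e′) to x(e′)+1. The point x + z/z(e′) becomes a vertex, so z(e)/z(e′) is a nonzero half-integer. •

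Put y := y(c,r), q := |EG| + |T| and K := 5q³.

**(6.2)** *Some optimal backup x satisfies ‖x−y‖₁ ≤ K.*

*Proof.* Apply (2.1)(i) to X(A*) from Section 5, regarding each triple and each remaining path as a *piece*. Replace each piece by the set of edges of G underlying it. Say that a piece *serves* s if it connects s to D_s. At most N − r(s) tokens of colour s go to exits attached to s, so at least r(s) pieces serve s. Hence the sum of the pieces is an optimal backup.

Record the edges of a piece and the terminals it serves in a 0,1-vector of length q. Take a maximal subfamily with even sum. The other vectors are independent modulo 2, so there are at most q of them. Let their sum be (x₂,r₂).

Round c − x₂ down to an even vector c₀, and round max(0, r−r₂) up to an even vector r₀. The even subfamily gives a point of P(c₀,r₀). Since the data are even, y(c₀,r₀) is integral. So x := y(c₀,r₀) + x₂ is an optimal backup. By (6.1), ‖x−y‖_∞ ≤ 2q(q+1) + q ≤ 5q². •

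*Proof of Theorem 1.* Consider multiflows on paths from a terminal s to D_s, such that the paths with an end s have total value at least r(s), for each s ∈ T. The edge loads of such a multiflow satisfy (1).

Conversely, every rational point of P(c,r) dominates the loads of such a multiflow. To see this, scale the point and the data to integers, and split a minimal feasible subset into pieces as above. Then write each triple as half the sum of three paths.

So y is the load vector of a multiflow f, which we find from the node-edge linear program with lexicographically perturbed costs. Its matrix has entries 0, ±1, so Tardos' method [Ta] solves it in strongly polynomial time. We obtain f on polynomially many paths, say L.

Put f₀(Q) := max(0, ⌊f(Q)⌋ − K) for each path Q. Let x₀ be the load vector of f₀, and r₀(s) its value at s. Consider the problem with capacities c − x₀ and demands max(0, r−r₀). Adding x₀ to a backup for it gives a backup for (2).

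We claim that x − x₀ is a backup for this problem, where x is as in (6.2). It is nonnegative, because y − x₀ ≥ K on every edge used by f₀. Take s and X as in (1). Suppose that each path of f₀ with an end s crosses δX exactly once, and no other path of f₀ crosses it. Then x₀(δX) = r₀(s), and the required inequality holds. Otherwise some path has an extra crossing, and it retains value at least K in f − f₀. Then (y−x₀)(δX) ≥ r(s) − r₀(s) + K, and the inequality follows from (6.2). This proves the claim.

Both x − x₀ and the new demands are bounded by (K+1)(L+1). So we may truncate the new capacities at this value. By the preprocessing of Frank and Tardos [FT], the costs can be replaced by integers of polynomial length that order the bounded integer vectors in the same way. The algorithm of Section 5 now runs in time polynomial in the size of G. •
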